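\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{Conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}

\title{Deterministic Algorithms Pay the Exponential Price Repeatedly\\ When Computing Approximate Stationarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

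\begin{document}
\maketitle

\begin{abstract}
We study how many calls to a local oracle a deterministic algorithm needs to find a Goldstein $(\epsilon,\delta)$-stationary point of an $L$-Lipschitz function on $\R^d$ with initial gap $\Delta$. Tian and So showed that this number is at least linear in $d$. Kornowski, and independently Ding and Yuan, recently raised the bound to roughly $(L/\epsilon)^{d/2}$. None of these bounds grows as $\delta$ decreases.

We show that the exponential cost is multiplied by $1/\delta$ until its exponent has almost doubled. Let $\kappa=L/\epsilon$ and $\rho=\Delta/(\delta L)$. For every integer $\lambda\ge3$ we prove the lower bound
$\gamma_\lambda^{\,d}\min\{\rho\kappa^{d/2-3},\kappa^{d-d/\lambda-\lambda-3}\}$,
where $\gamma_\lambda>0$ depends only on $\lambda$. When $\ln\rho\ge d\ln^2\kappa$, we prove the lower bound $2^{-O(d)}\kappa^{d-5}/\ln\kappa$. The linear growth in $1/\delta$ is optimal, and the exponents $d/2-3$ and $d-5$ are optimal up to additive absolute constants.
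\end{abstract}

\section{Introduction}

Many objectives in machine learning and operations research are neither convex nor differentiable. Global minimization of such functions is out of reach, so algorithms are judged by how quickly they find approximately stationary points. We consider the problem $\min_{x\in\R^d}f(x)$ over the class
\[
\cF=\Big\{f:\R^d\to\R\;:\;f\text{ is $L$-Lipschitz},\ f(0)-\inf f\le\Delta\Big\}.
\]

Two notions of approximate stationarity are in common use. A near-approximately stationary (NAS) point lies within distance $\delta$ of a point with a subgradient of norm at most $\epsilon$. Finding one takes exponentially many queries in $d$, even with randomization \cite{KS21}. A Goldstein approximately stationary (GAS) point \cite{Gol77} only requires a convex combination of subgradients from the $\delta$-ball to have norm at most $\epsilon$. After rescaling, both tasks depend only on $d$ and on
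\[
\kappa:=\frac L\epsilon,\qquad \rho:=\frac{\Delta}{\delta L}.
\]
Randomized algorithms find GAS points with $\widetilde O(\rho\kappa^3)$ queries in every dimension \cite{ZLJSJ20,DDLPY22,TZS22}.

Let $\cT$ be the number of local-oracle queries that the best \emph{deterministic} algorithm needs. The main theorem of Tian and So \cite{TS22} gives $\cT\ge d$ at small constant accuracy, and a linear bound was also obtained in \cite{JKLSZ23}. The best lower bounds in the literature are exponential. For $\rho>1$, Kornowski \cite[Theorem 3.1]{Kor26} proved $\cT>(\kappa/32)^{d/2}$ when $\kappa>32$ and $d\ge\lceil2\log_2(\kappa/8)\rceil$. For $\rho>1$, $\kappa>3$ and $d\ge3$, Ding and Yuan \cite[Theorems 2.2 and 2.3]{DY26} proved, up to rounding, that
\begin{equation}\label{eq:known}
\Big(\frac{\kappa-1}{2}\Big)^{d/2-1}\le\cT\le(2\rho\kappa+1)(1+4\kappa)^d .
\end{equation}
They point out that this does not determine the joint dependence on dimension and accuracy.

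In these lower bounds every query receives the function value $0$. The proofs therefore show that the \emph{first} step of descent is expensive, and the bounds do not involve $\rho$. A descent method may need about $\rho\kappa$ steps. Can a deterministic algorithm pay the exponential price once, or must it pay repeatedly?

\subsection{Our Results and Techniques}

Theorem~\ref{thm:main} shows that the price is paid repeatedly. Up to a factor $2^{-O(d)}$, for any fixed $\eta>0$ and all large $d$:
\begin{center}
\fbox{Deterministic computation of GAS needs $\min\{\rho\,\kappa^{d/2-3},\ \kappa^{(1-\eta)d}\}$ queries.}
\end{center}
Theorem~\ref{thm:small} sharpens the second term when $\delta$ is smaller. Again up to a factor $2^{-O(d)}$:
\begin{center}
\fbox{If $\ln\rho\ge d\ln^2\kappa$, deterministic computation of GAS needs $\kappa^{d-5}/\ln\kappa$ queries.}
\end{center}
These lower bounds are the contribution of the paper. To calibrate them, we also include short proofs of the upper bounds $2^{O(d)}\rho\kappa^{d/2+1}\ln\kappa$ and $2^{O(d)}\kappa^d\ln^{d+1}(\rho\kappa)$. If $d$ is fixed and $\rho=\kappa^a$, the exponent of $\kappa$ in $\cT$ is therefore $\min\{a+d/2,\,d\}$ up to lower-order terms in $d$ (Corollary~\ref{cor:exp}). The bounds \eqref{eq:known} only place it between $d/2-1$ and $a+d+1$. Our gain comes from small $\delta$, and we claim no improvement for $\rho\le\kappa^2$.

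The earlier arguments cannot simply be iterated. After about $\kappa^{d/2}$ queries, the adversary must reveal how the function descends near the current point. The function it then commits to must agree with all earlier answers and have no stationary point in the revealed region. Moreover, the algorithm can query far ahead. A point whose reported value is $H$ above the current level keeps the descending path at distance $H/L$. Old queries thus become growing obstacles.

Our adversary moves a single conical minimum along a random path that has steps of many lengths. Each move has three parts.
\begin{itemize}
\item After about $\kappa^{d/2}$ queries, it \emph{shifts the tip} of the cone to a random nearby point without changing any answer.
\item It digs a thin \emph{tube} from the shifted tip to the next vertex of the path.
\item It lowers the function on a star-shaped \emph{fan} in front of that vertex. Later queries in the fan receive low values, so they are small obstacles.
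\end{itemize}
A fan must omit the shadows of old queries, and these shadows cast further shadows in later fans. The key estimate is that only queries near a thin set can shade the future path. The covering exponent of this set does not depend on $d$. This lets the path evade nearly $\kappa^d$ queries.

\subsection{Related Work}

\paragraph{Lower Bounds.}
The closest works are \cite{Kor26,DY26}. Both choose a direction that is not aligned with any difference of two queries. Our tip shift (Lemma~\ref{lem:shift}) adapts this idea, with rays from a point in place of parallel lines. Reporting a fixed slope in one coordinate, as in Lemma~\ref{lem:lift}, comes from the resisting oracles of \cite{ZLJSJ20,TS22,JKLSZ23}. A narrow channel leaving a cone appears in \cite{KS21}. Hidden paths are classical in lower bounds for local search and smooth stationarity \cite{Ald83,Vav93,BM20}, and evasion on a hierarchy of scales is familiar from the angel problem \cite{Kut05,BL06}. Exponential lower bounds for constrained problems are given in \cite{DY26b}.

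\paragraph{Upper Bounds.}
Dimension-free deterministic algorithms exist under additional smoothness or structure \cite{JKLSZ23,KL22}, and for $\epsilon>L/\sqrt2$ \cite{DY26}. Proposition~\ref{prop:up1} combines Goldstein's descent step \cite{Gol77} with a meet-in-the-middle search. Proposition~\ref{prop:up2} discretizes the successive perturbations of the Ekeland and Borwein--Preiss principles \cite{Eke74,BP87}. It is similar in spirit to the trapping methods for smooth functions in \cite{BM20,HZ23}.

\paragraph{Notation.}
Norms are Euclidean, $\B_r(x)$ is the closed ball, $\B=\B_1(0)$, and $[x,y]$ is a segment. Sums of sets are Minkowski sums, and $a_+=\max\{a,0\}$. The letter $C$ denotes absolute constants. Throughout, $d\ge4$, $\kappa\ge2$ and $\rho\ge3$.

\paragraph{Organization.}
Section~\ref{sec:prel} contains background and the two upper bounds. Section~\ref{sec:main} states and proves the lower bounds. Section~\ref{sec:concl} lists the remaining gaps.

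\section{Preliminaries}\label{sec:prel}

\subsection{Generalized Differentiation Theory}

\begin{definition}[subdifferentials]
For Lipschitz $f$, the Clarke subdifferential $\partial f(x)$ is the convex hull of all limits of gradients $\nabla f(x_j)$ with $x_j\to x$. The Goldstein $\delta$-subdifferential is the compact convex set
$\partial_\delta f(x)=\conv\bigcup_{y\in\B_\delta(x)}\partial f(y)$.
\end{definition}

\begin{fact}\label{fact}
Let $F$ and $V$ be $\ell$-Lipschitz functions on a Euclidean space.
\begin{enumerate}
\item[(i)] $\nabla F=\nabla V$ almost everywhere on $\{F=V\}$ \cite[\S3.1]{EG92}.
\item[(ii)] The set $\partial F(x)$ is unchanged if the points $x_j$ in its definition must avoid a given null set \cite[Theorem 2.5.1]{Cla90}.
\item[(iii)] $F(y)-F(x)=\langle g,y-x\rangle$ for some $z\in[x,y]$ and $g\in\partial F(z)$. If $z$ minimizes $F+V$, then $0\in\partial F(z)+\partial V(z)$ \cite[\S2.3]{Cla90}.
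\item[(iv)] For a closed set $S$, let $F\wedge_SV$ equal $\min\{F,V\}$ on $S$ and $F$ elsewhere. If $V\ge F$ on the boundary of $S$, then $F\wedge_SV$ is $\ell$-Lipschitz.
\end{enumerate}
\end{fact}

Item (iv) follows by splitting a segment at a boundary point of $S$. We use (i) in the following form. Call a Lipschitz function a \emph{selection} of finitely many Lipschitz functions on $S$ if it agrees with one of them at each point of $S$. A gradient inequality that holds almost everywhere on $S$ for each of them then holds almost everywhere on $S$ for the selection.

\subsection{Approximate Stationarity Concepts}

\begin{definition}[GAS and NAS]
A point $x$ is $(\epsilon,\delta)$-GAS for $f$ if $\dist(0,\partial_\delta f(x))\le\epsilon$. It is $(\epsilon,\delta)$-NAS if $\dist(0,\partial f(y))\le\epsilon$ for some $y\in\B_\delta(x)$.
\end{definition}

Every NAS point is a GAS point with the same parameters.

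\subsection{Two Upper Bounds for Comparison}

The results of this subsection are not used in the proofs of the lower bounds.

\begin{proposition}\label{prop:up1}
A deterministic algorithm outputs an $(\epsilon,\delta)$-GAS point of every $f\in\cF$ after at most $C^d\rho\,\kappa^{d/2+1}\ln\kappa$ function evaluations.
\end{proposition}

\begin{proof}
Let $h=\delta/(2\kappa\sqrt d)$ and $Z=h\mathbb Z^d$. Every point is within $\delta/(4\kappa)$ of $Z$. Put $P=\operatorname{vol}(\B_{2\delta}(0))/h^d\le(C\kappa)^d$. By volume, a ball of radius $3\delta/2$ contains at most $P$ points of $Z$, and $\B_{\delta/2}(0)$ contains at least $8^{-d}P$. Let $N=\min\{\lceil\sqrt P\rceil,|Z\cap\B_{\delta/2}(0)|\}$. Both $N$ and $P/N$ are at most $(C\kappa)^{d/2}$.

The algorithm keeps a point $x$, a level $\theta$, and a set $A\subseteq Z\cap\B_{\delta/2}(x)$ of $N$ points on which $f\le\theta$. Initially $x=0$ and $\theta=f(0)+L\delta/2$. A round starts with $\cV=Z\cap\B_\delta(0)$ and $Y=\emptyset$, and repeats the first applicable step below.
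\begin{enumerate}
\item If a ball of radius $\delta/2$ contains $N$ points of $Y$, take its center as $x$ and these points as $A$. Decrease $\theta$ by $\epsilon\delta/4$ and start a new round.
\item If $\cV=\emptyset$, output $x$ and stop.
\item Query a point $y\in Z\setminus Y$ that maximizes $|\cV\cap(y-A)|$. If $f(y)\le\theta-\epsilon\delta/4$, add $y$ to $Y$. Otherwise delete $y-A$ from $\cV$.
\end{enumerate}

Suppose $x$ is not GAS, and let $w$ be the normalized minimum-norm element of $\partial_\delta f(x)$. Then $\langle g,w\rangle>\epsilon$ for all $g\in\partial_\delta f(x)$. Let $v\in Z$ be nearest to $-\delta w/2$. Fact~\ref{fact}(iii) and Lipschitz continuity give $f(a+v)\le f(a)-\epsilon\delta/4$ for all $a\in A$. Hence $v$ is never deleted from $\cV$. So any output is correct.

In step 3 the maximum is positive, since $A+v\subseteq Y$ for some $v\in\cV$ would trigger step 1. Thus $Y\subseteq\B_{3\delta/2}(x)$. This ball is covered by $7^d$ balls of radius $\delta/2$, so $|Y|\le7^dN$. Next, $\sum_y|\cV\cap(y-A)|=N|\cV|$, and the sum has at most $P$ nonzero terms, each at most $N$. While $|\cV|\ge2\cdot7^dN$, the points of $Y$ contribute at most half of the sum. Each deletion then removes at least a fraction $N/(2P)$ of $\cV$. A round therefore uses at most $3\cdot7^dN+(2P/N)\ln P+1$ queries. Since $\theta\ge\inf f$, there are at most $1+4\rho\kappa+2\kappa$ rounds.
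\end{proof}

\begin{proposition}\label{prop:up2}
A deterministic algorithm outputs an $(\epsilon,\delta)$-NAS point of every $f\in\cF$ after at most $C^d\kappa^d\ln^{d+1}(\rho\kappa)$ function evaluations.
\end{proposition}

\begin{proof}
Let $J=\lceil4\log_2(\rho\kappa)\rceil$, so that $2^{J-1}\ge J\rho\kappa$. Put $\eta=\epsilon/J$, $\Delta_j=2^{-j}\Delta$, $f_0=f$ and $x_0=0$. Suppose that $j<J$ and $f_j(x_j)-\inf f_j\le\Delta_j$. The function $f_{j+1}=f_j+\eta\|\cdot-x_j\|$ is $2L$-Lipschitz and attains its minimum in $\B_{\Delta_j/\eta}(x_j)$. This ball has a $\Delta_j/(4L)$-net with at most $(1+8\kappa J)^d$ points. Let $x_{j+1}$ minimize $f_{j+1}$ on the net. Then $f_{j+1}(x_{j+1})-\inf f_{j+1}\le\Delta_{j+1}$.

Finally, $f_J$ has a minimizer $z$ within $\Delta_{J-1}/\eta\le\delta$ of $x_{J-1}$. Since $f_J-f$ is $\epsilon$-Lipschitz, Fact~\ref{fact}(iii) gives $\dist(0,\partial f(z))\le\epsilon$. The algorithm outputs $x_{J-1}$.
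\end{proof}

\section{Deterministic Complexity of Stationarities}\label{sec:main}

\subsection{Settings}

\paragraph{Local Oracle.}
We use the oracle of \cite{TS22}. A query at $x$ reveals the germ of $f$ at $x$: a function that agrees with $f$ on a neighborhood of $x$ whose size is not disclosed. The germ determines $f(x)$, $\partial f(x)$, and all derivatives that exist at $x$. A \emph{value oracle} reveals only $f(x)$.

\paragraph{Algorithm Class.}
A deterministic algorithm is any rule that maps the germs (or values) seen so far to the next query. It may depend on $d,L,\Delta,\epsilon,\delta$, and its queries are unrestricted. We extend the rule arbitrarily to lists of answers that are consistent with no admissible function.

\paragraph{Complexity.}
Let $\cT$ be the least $T$ for which some deterministic algorithm with a local oracle has, for every $f\in\cF$, an $(\epsilon,\delta)$-GAS point among its first $T$ queries. An output point counts as one more query.

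\subsection{Main Results}

\begin{theorem}[joint lower bound]\label{thm:main}
For every integer $\lambda\ge3$ there is a constant $\gamma_\lambda>0$ such that, for all $d\ge4$, $\kappa\ge2$ and $\rho\ge3$,
\[
\cT\ \ge\ \gamma_\lambda^{\,d}\,\min\Big\{\rho\,\kappa^{d/2-3},\ \kappa^{\,d-d/\lambda-\lambda-3}\Big\}.
\]
\end{theorem}

For fixed $\lambda$, whenever the first term is the smaller one, Proposition~\ref{prop:up1} matches this bound up to a factor $2^{O(d)}\kappa^4\ln\kappa$. That factor does not depend on $\delta$.

\begin{theorem}[small radius]\label{thm:small}
There is an absolute constant $\gamma_*>0$ such that, for all $d\ge4$, $\kappa\ge2$ and $\ln\rho\ge d\ln^2\kappa$,
\[
\cT\ \ge\ \gamma_*^{\,d}\,\frac{\kappa^{d-5}}{\ln\kappa}.
\]
\end{theorem}

In fixed dimension, a deterministic guarantee of the form $O(\kappa^{\beta}\operatorname{polylog}(\rho\kappa))$ therefore forces $\beta\ge d-5$. Proposition~\ref{prop:up2} attains $\beta=d$.

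\begin{corollary}\label{cor:exp}
Fix $d\ge5$ and $a>0$, and let $\rho=\kappa^a$. As $\kappa\to\infty$,
\[
\min\Big\{a+\frac d2-3,\ d-2\sqrt d-4\Big\}-o(1)\ \le\ \frac{\ln\cT}{\ln\kappa}\ \le\ \min\Big\{a+\frac d2+1,\ d\Big\}+o(1).
\]
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main} with $\lambda=\lceil\sqrt d\,\rceil$, and Propositions~\ref{prop:up1} and~\ref{prop:up2}.
\end{proof}

\begin{remark}
All hard functions below are defined by first-order formulas over the reals. Both theorems therefore hold for semi-algebraic functions, as does the theorem of \cite{TS22}.
\end{remark}

\subsection{Proofs}

Put $n=d-2\ge2$ and $\Lambda=\kappa/60$, and assume $\Lambda\ge1$. Bounded values of $\kappa$ are treated at the end. The construction takes place in $\R^{n+1}$. Write $s(x)$ for the first coordinate of $x$. For $\theta<\pi/2$, let $\cC(\theta)$ be the closed convex cone of vectors whose angle with the positive first axis is at most $\theta$ radians. We often use the elementary estimate
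\begin{equation}\label{eq:angle}
\|v-v'\|\le\zeta\|v\|,\quad v\ne0,\quad\zeta<1\qquad\Longrightarrow\qquad\angle(v,v')\le\arcsin\zeta\le2\zeta .
\end{equation}

A point $x$ is \emph{safe} for $F$ if there is a unit vector $w$ with $\langle\nabla F,w\rangle\ge1/8$ almost everywhere on $\B_1(x)$. We say that $F$ \emph{rises from $c$} on a set $S$ if
\[
\langle\nabla F(z),z-c\rangle\ge\tfrac14\|z-c\|\qquad\text{for almost every }z\in S.
\]
Rising from a given point passes to selections.

\begin{lemma}\label{lem:rise}
\textup{(i)} If $F$ is $2\Lambda$-Lipschitz and rises from $c$ on $\B_1(x)$, and $\|x-c\|\ge32\Lambda$, then $x$ is safe for $F$.

\textup{(ii)} If $P$ is star-shaped about $c$, then $\dist(\cdot,P)$ is nondecreasing along every ray from $c$.
\end{lemma}

\begin{proof}
For (i), let $w=(x-c)/\|x-c\|$. For $z\in\B_1(x)$, the vector $(z-c)/\|z-c\|$ is within $2/\|x-c\|\le1/(16\Lambda)$ of $w$. Hence $\langle\nabla F,w\rangle\ge1/4-1/8$ almost everywhere on $\B_1(x)$. For (ii), scaling toward $c$ gives $\dist(c+\tau(x-c),P)\le\tau\dist(x,P)$ for $\tau\in[0,1]$.
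\end{proof}

All our random variables take finitely many values, so no measurability assumption on the algorithm is needed. Let $\mu_k$ be the uniform distribution on a maximal $(1/\Lambda)$-separated subset of the unit ball of $\R^k$.

\begin{lemma}\label{lem:mu}
Let $\zeta\ge1/\Lambda$. A ball of radius $\zeta$ has $\mu_k$-measure at most $(3\zeta)^k$. The $\zeta$-neighborhood of a line has $\mu_{n+1}$-measure at most $(21\zeta)^n$.
\end{lemma}

\begin{proof}
By volume, the support of $\mu_k$ has at least $\Lambda^k$ points, and at most $(2\zeta\Lambda+1)^k$ of them lie in a ball of radius $\zeta$. For the second claim we may assume $\zeta\le1$. The part of the neighborhood inside the unit ball is covered by at most $2/\zeta$ balls of radius $2\zeta$. Its measure is at most $12(6\zeta)^n\le(21\zeta)^n$.
\end{proof}

\subsubsection{The Construction}

\paragraph{From Values to Germs.}
One extra coordinate lets us work with a value oracle.

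\begin{lemma}\label{lem:lift}
Suppose that for every deterministic algorithm with a value oracle on $\R^{n+1}$ there is a $2\Lambda$-Lipschitz $G$ with $G(0)-\inf G\le\rho\Lambda$ for which the first $T$ queries are all safe. Then $\cT>T$.
\end{lemma}

\begin{proof}
Under the rescaling $f\mapsto40\epsilon\delta f(\cdot/(2\delta))$, it suffices to treat the parameters
$(L,\Delta,\epsilon,\delta)=(3\Lambda,\frac32\rho\Lambda,\frac1{20},\frac12)$.
Fix an algorithm with a local oracle on $\R^{n+1}\times\R$. We simulate it with a value oracle for $G$ by answering its query $z_t=(x_t,\xi_t)$ with the germ of
\[
\ell_t(x,\xi)=G(x_t)+\xi-\xi_t .
\]
Let $G$ be the function that the hypothesis provides for this simulation. View it as a function on $\R^d$ that does not depend on $\xi$.

Choose $\nu\in(0,1]$ so that the balls $\B_\nu(z_t)$ around distinct queries are disjoint. Put $\beta_t(z)=(\nu-\|z-z_t\|)_+/32$. Define
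\[
f=\max\{G-\beta_t,\ \min\{\ell_t,\ G+\beta_t\}\}\quad\text{on }\B_\nu(z_t),
\]
and $f=G$ outside these balls. Then $f$ is $3\Lambda$-Lipschitz, and $f(0)-\inf f\le\rho\Lambda+1/16\le\frac32\rho\Lambda$. Also $f=\ell_t$ near $z_t$, so the algorithm run on $f$ queries $z_1,\dots,z_T$.

Fix $t$, and let $w$ certify that $x_t$ is safe. The function $f$ is a selection of $G$, the functions $G\pm\beta_j$, and the functions $\ell_j$. Almost everywhere on $\B_1(z_t)$, each of these has derivative at least $\frac1{8\sqrt2}-\frac1{32}>\frac1{20}$ in the direction $(w,1)/\sqrt2$. By Fact~\ref{fact}(i) and (ii), $\dist(0,\partial_{1/2}f(z_t))>1/20$.
\end{proof}

Both theorems will follow from the next proposition, whose proof occupies the rest of the construction.

\begin{proposition}\label{prop:core}
There is an absolute constant $\gamma\in(0,10^{-5}]$ with the following property. Let $m\ge2$ and $J,\lambda\ge1$ be integers, and let $b$ be a real number with
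\[
20m\le b\le\gamma\Lambda/m,\qquad b^\lambda\ge\Lambda .
\]
Suppose that
\begin{equation}\label{eq:budget}
T\le\min\Big\{m^J(\gamma\Lambda)^{n/2},\ \frac{(\gamma\Lambda/m)^n}{J\Lambda^{\lambda+1}}\Big\}.
\end{equation}
Then for every deterministic algorithm with a value oracle on $\R^{n+1}$ there is a $2\Lambda$-Lipschitz $G$ with $G(0)-\inf G\le15b^{J-1}\Lambda^3$ for which the first $T$ queries are all safe.
\end{proposition}

Fix such parameters and an algorithm, and set
\[
W=100\Lambda^2,\qquad\alpha=30m/\Lambda,\qquad N=\lceil(\gamma\Lambda)^{n/2}\rceil .
\]
The hypotheses give $b\ge40$, $\gamma\Lambda\ge80$, $\alpha b\le3\cdot10^{-4}$ and $1/\Lambda\le\alpha\le10^{-5}$.

\paragraph{Shifting the Tip of a Cone.}
Call $p\in\B_W(0)$ \emph{admissible} for a finite set $Q$ if $p$ is at distance at least $1400\Lambda$ from every point of $Q$ and from every line through two points of $Q$. If $|Q|\le N$, it suffices to keep this distance from at most $N^2$ lines. By Lemma~\ref{lem:mu}, for $v\sim\mu_{n+1}$,
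\begin{equation}\label{eq:adm}
\Pr[Wv\text{ is not admissible for }Q]\le N^2(294/\Lambda)^n\le4(294\gamma)^n\le\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:shift}
If $p$ is admissible for $Q$, there is a $2\Lambda$-Lipschitz function $\psi$ such that
\begin{enumerate}
\item[(i)] $\psi$ rises from $p$ on $\R^{n+1}$;
\item[(ii)] $\|x-p\|-5W\le\psi(x)\le\max\{\|x\|,10W\}$ for all $x$;
\item[(iii)] $\psi(x)=\|x\|$ whenever $x\in Q$ or $\|x\|\ge10W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be the maximum of $\psi_*(x)=\min\{\|x\|,\,2\|x-p\|-5W\}$ and the functions
\[
\psi_q(x)=\|q\|+\tfrac14\big(\|x-p\|-\|q-p\|\big)-\Lambda\dist(q,[p,x]),\qquad q\in Q\cap\B_{7W}(0).
\]
The map $x\mapsto\dist(q,[p,x])$ is $1$-Lipschitz and nonincreasing along rays from $p$. So $\psi_q$ is $2\Lambda$-Lipschitz and rises from $p$. Wherever $\psi_*(x)=\|x\|$ we have $\|x\|\ge3W$, and then $\angle(x,x-p)\le2/3$ by \eqref{eq:angle}. Hence $\psi_*$ also rises from $p$. This proves (i).

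Item (ii) follows from $\|x-p\|-5W\le\psi_*(x)\le\|x\|$ and
\[
\psi_q(x)\le7W+\tfrac14(\|x\|+W)\le\max\{\|x\|,10W\}.
\]

For (iii), note that $\psi_*(x)=\|x\|$ when $\|x\|\ge7W$, and that $\psi_q(q)=\|q\|$. In view of (ii), it remains to show $\psi_q(q')\le\|q'\|$ for $q'\in Q\cap\B_{10W}(0)$ with $q'\ne q$. Computing the area of the triangle $pqq'$ in two ways gives
\[
\dist(q,[p,q'])\ge\frac{1400\Lambda\,\|q-q'\|}{\|q'-p\|}\ge\frac{14}{11\Lambda}\|q-q'\|.
\]
Therefore $\psi_q(q')-\|q'\|\le(\frac54-\frac{14}{11})\|q-q'\|\le0$.
\end{proof}

\paragraph{A Multiscale Random Path.}
Take the complete $m$-ary tree of height $J$, and number its nodes $0,1,\dots,M$ in depth-first preorder. Let $\pi(i)$ be the parent of $i\ge1$. If node $i$ has height $j$, where leaves have height $0$, put
\[
r_i=b^jW,\qquad R_i=r_i/\alpha .
\]
Draw $u_1,\dots,u_M$ independently from $\mu_n$, and define
\[
c_0=0,\qquad c_i=c_{i-1}+R_i\,(1,u_i/10),\qquad s_i=s(c_i).
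\]
The numbers $s_i$ are not random. Let $\Gamma$ be the polygonal path through $c_0,\dots,c_M$. All its forward chords lie in $\cC(1/10)$. For $k<l$ we have
\begin{align}
s_l-s_k&\ge\max\{R_k/b,\ R_l\},\label{eq:t1}\\
s_l-s_k&\ge R_k&&\text{if $l$ is not a descendant of $k$},\label{eq:t2}\\
s_l-s_k&\le2(m/b)R_k\le R_k/10&&\text{if $l$ is a descendant of $k$}.\label{eq:t3}
\end{align}
Indeed, node $k+1$ is at most one level below $k$. The first node after the subtree of $k$ is at least as high as $k$. The steps into the descendants of $k$ add up to at most $R_k\sum_{j\ge1}(m/b)^j$.

For $k\ge1$ let $\Gamma_k=\Gamma\cap\{s_k\le s\le s_k+R_k\}$. Starting from the leaves, define
\[
D_k=\bigcup\Big\{[c_k,x]\;:\;x\in\Gamma_k,\text{ or }x\in D_l\text{ for a child $l$ of $k$}\Big\}.
\]
This is the thin set from which old queries could shade the future path. If $l$ is a child of $k$, then \eqref{eq:t1} and \eqref{eq:t3} give
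\begin{equation}\label{eq:child}
R_l\le s(x)-s_k\le R_k/8\qquad\text{for all }x\in\conv\Gamma_l .
\end{equation}
In particular $\Gamma_l\subseteq\Gamma_k$. By induction, $D_k\subseteq\conv\Gamma_k\subseteq\B_{2R_k}(c_k)$.

\begin{lemma}\label{lem:net}
The set $D_k-c_k$ is determined by $u_{k+1},\dots,u_M$. It can be covered by at most $\Lambda^{\lambda+1}$ balls of radius $4r_k$.
\end{lemma}

\begin{proof}
The first claim is immediate from the definition. We show by induction on $j\ge0$ that every $D_k$ is covered by at most $\Lambda^{j+1}$ balls of radius $(2\alpha+2b^{-j})R_k$ with centers in $\conv\Gamma_k$. For $j=0$, use the single center $c_k$.

Let $j\ge1$ and $A=\lceil1/\alpha\rceil\le\Lambda/(15m)$. A curve of length at most $2R_k$ is covered by $A$ balls of radius $\alpha R_k$ centered on it. Apply this to $\Gamma_k$, and apply the induction hypothesis to the children of $k$. We obtain at most $A+m\Lambda^j$ centers such that every endpoint $x$ in the definition of $D_k$ is within $(\alpha+2b^{-j})R_k$ of some center $y$. The segment $[c_k,x]$ is then within the same distance of $[c_k,y]$. Now cover each $[c_k,y]$ by $A$ balls of radius $\alpha R_k$. This gives at most $A(A+m\Lambda^j)\le\Lambda^{j+1}$ centers and completes the induction.

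Finally, take $j=\lambda$ and use $b^{-\lambda}\le1/\Lambda\le\alpha$.
\end{proof}

\paragraph{The Resisting Oracle.}
The oracle works in stages $i=0,\dots,M$. In stage $i$ it does the following.
\begin{enumerate}
\item It forms a number $h_i$ and a function $F_i$, as described below.
\item It answers the next $N$ queries with the values of $F_i$, stopping once $T$ queries have been answered in total. Let $Q_i$ be the possibly empty set of these queries, and let $Q_{<i}=\bigcup_{k<i}Q_k$.
\item It draws a fresh $v_i\sim\mu_{n+1}$, conditioned on $Wv_i$ being admissible for $Q_i-c_i$, and puts $p_i=c_i+Wv_i$. Let $\psi^{(i)}$ be the corresponding function from Lemma~\ref{lem:shift}. It sets
\[
G_i=h_i+\psi^{(i)}(\cdot-c_i)\ \text{ on }\B_{10W}(c_i),\qquad G_i=F_i\ \text{ elsewhere}.
\]
\end{enumerate}
Since $MN\ge m^JN\ge T$, all $T$ queries are answered.

To define $F_i$, put
\[
h_0=0,\qquad h_i=h_{i-1}-6W-\|c_i-p_{i-1}\|,\qquad\phi_i(x)=h_i+\|x-c_i\|.
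\]
Let $F_0=\phi_0$ and $P_0=\R^{n+1}$. For $i\ge1$, let $\sigma_i(x)=\|x-p_{i-1}\|+W$, and define the \emph{tube} $H_i$ by
\[
K_i=\conv\big(\{p_{i-1}\}\cup\B_{20r_i}(c_i)\big),\qquad H_i=\{x:\dist(x,K_i)\le\alpha\sigma_i(x)\}.
\]
Let $S_i=(c_i+\cC(1/4))\cap\B_{R_i/2}(c_i)$, and define the \emph{fan} $P_i$ and its neighborhood $E_i$ by
\[
P_i=\{c_i\}\cup\big\{x\in S_i:[c_i,x]+2r_i\B\subseteq P_{\pi(i)}\setminus Q_{<i}\big\},\qquad E_i=\{x:\dist(x,P_i)\le r_i\}.
\]
With the notation of Fact~\ref{fact}(iv), set
\[
V_i=\phi_i+\Lambda\dist(\cdot,K_i),\quad U_i=\phi_i+\Lambda\dist(\cdot,P_i),\quad
\widetilde F_i=G_{i-1}\wedge_{H_i}V_i,\quad F_i=\widetilde F_i\wedge_{E_i}U_i .
\]
These definitions make sense for every outcome, although $F_i$ may be discontinuous for some outcomes. The function $F_i$ is determined by $u_1,\dots,u_i$ and $p_0,\dots,p_{i-1}$.

We record three consequences. First, $K_i$ and $P_i$ are star-shaped about $c_i$. So $V_i$ and $U_i$ are $2\Lambda$-Lipschitz and rise from $c_i$ everywhere. Moreover, $V_i$ is convex.

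Second, $\|c_i-c_{i-1}\|\le h_{i-1}-h_i\le2R_i$. Hence
\begin{equation}\label{eq:floors}
0\le\phi_k-\phi_l\le2(h_k-h_l)\le4(s_l-s_k)\qquad\text{for }k\le l .
\end{equation}

Third, if $x$ lies outside all the balls $\B_{10W}(c_k)$ with $k<i$, then
\begin{equation}\label{eq:min}
G_{i-1}(x)=\min\Big(\{\phi_0(x)\}\cup\{V_k(x):1\le k<i,\ x\in H_k\}\cup\{U_k(x):1\le k<i,\ x\in E_k\}\Big).
\end{equation}

We also need the enlarged sets
\[
H_i^+=\{x:\dist(x,K_i)\le2\alpha\sigma_i(x)\},\qquad E_i^+=P_i+2r_i\B .
\]
They contain the $2$-neighborhoods of $H_i$ and $E_i$, respectively, because $\alpha W\ge3$ and $r_i>2$.

\begin{lemma}\label{lem:tube}
Let $x\in H_i^+$, $p=p_{i-1}$ and $\sigma=\sigma_i(x)$. There is $\tau\in[0,1]$ such that $z=p+\tau(c_i-p)$ satisfies
\begin{equation}\label{eq:tube}
\|x-z\|\le24\alpha\sigma,\qquad\tau R_i\le1.1\,\sigma,\qquad\sigma\le1.1\,(W+\tau R_i).
\end{equation}
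Consequently, $s_i-2R_i\le s(x)\le s_i+30r_i$, and $x$ is within $W+24\alpha\sigma$ of a point $\bar z\in[c_{i-1},c_i]$. If also $\|x-c_{i-1}\|\ge15W$, then
\begin{equation}\label{eq:far}
\|x-c_{i-1}\|\le\sigma\le1.2\,\|x-c_{i-1}\|,\qquad x-p\in\cC(1/2),\qquad x-c_k\in\cC(1/4)\ \text{ for all }k<i .
\end{equation}
\end{lemma}

\begin{proof}
The set $K_i$ is the union over $\tau\in[0,1]$ of the balls of radius $20\tau r_i$ about $p+\tau(c_i-p)$. So for some $\tau$ we have $\|x-z\|\le20\alpha\tau R_i+2\alpha\sigma$. Also $0.99R_i\le\|c_i-p\|\le1.01R_i$. The triangle inequality gives
\[
0.99\,\tau R_i\le\sigma+\|x-z\|,\qquad\sigma\le W+1.01\,\tau R_i+\|x-z\|.
\]
Since $\alpha\le10^{-5}$, these imply \eqref{eq:tube}. In particular $\sigma\le1.2R_i$ and $\|x-z\|\le29r_i$, which gives the bounds on $s(x)$. The point $\bar z=c_{i-1}+\tau(c_i-c_{i-1})$ is within $W$ of $z$.

Now let $\|x-c_{i-1}\|\ge15W$. The bounds on $\sigma$ follow from $\|p-c_{i-1}\|\le W$, and they give $\|x-\bar z\|\le0.07\|x-c_{i-1}\|$. By \eqref{eq:angle}, $x-c_{i-1}\in\cC(0.24)$ and $x-p\in\cC(0.24+2/15)$. Adding $c_{i-1}-c_k\in\cC(1/10)$ to $x-c_{i-1}$ gives the last claim.
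\end{proof}

\paragraph{Evading the Old Queries.}
Let $\cG$ be the event that
\[
Q_{<i}\cap\big(H_i\cup(D_i+100r_i\B)\big)=\emptyset\qquad\text{for all }1\le i\le M .
\]

\begin{lemma}\label{lem:prob}
If the absolute constant $\gamma$ is small enough, then $\Pr[\cG]>0$.
\end{lemma}

\begin{proof}
Fix $i\ge1$ and an index $t$ that belongs to a stage before $i$. Let $q$ be the $t$-th query. Condition on $u_1,\dots,u_{i-1}$ and $p_0,\dots,p_{i-2}$. This fixes $q$ and $c_{i-1}$. The variables $p=p_{i-1}$ and $u_i,\dots,u_M$ are conditionally independent. By \eqref{eq:adm}, the conditional law of $v_{i-1}$ is at most $2\mu_{n+1}$. We bound three conditional probabilities with Lemma~\ref{lem:mu}.

\emph{The event $q\in H_i$ when $\|q-c_{i-1}\|<15W$.} Apply \eqref{eq:tube} to $q$. Here $\sigma\le17W$, so $\tau\le19\alpha\le1/2$ and $\|q-z\|\le408\alpha W$. Since $p=c_i+(z-c_i)/(1-\tau)$, the point $p$ is within $816\alpha W$ of the line through $c_i$ and $q$. Given $u_i$, this has probability at most $2(21\cdot816\alpha)^n$.

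\emph{The event $q\in H_i$ when $\|q-c_{i-1}\|\ge15W$.} Now $\sigma\ge15W$, so \eqref{eq:tube} gives $\sigma\le1.2\tau R_i$. Since $c_i=p+(z-p)/\tau$, the point $c_i$ is within $24\alpha\sigma/\tau\le29r_i$ of the line through $p$ and $q$. By \eqref{eq:far}, $q-p\in\cC(1/2)$. So $c_i$ is within $29r_i/\cos(1/2)\le34r_i$ of the point where this line meets the hyperplane $\{s=s_i\}$. Given $p$, this confines $u_i$ to a ball of radius $340\alpha$. The probability is at most $(1020\alpha)^n$.

\emph{The event $q\in D_i+100r_i\B$.} Condition further on $u_{i+1},\dots,u_M$. By Lemma~\ref{lem:net}, the event confines $c_i$ to at most $\Lambda^{\lambda+1}$ fixed balls of radius $104r_i$. The probability is at most $\Lambda^{\lambda+1}(3120\alpha)^n$.

Altogether, $q$ violates the condition for $i$ with conditional probability at most $\Lambda^{\lambda+1}(C\alpha)^n$. By Lemma~\ref{lem:tube} and $D_i\subseteq\conv\Gamma_i$, this probability is zero unless $|s(q)-s_i|\le2R_i$. By \eqref{eq:t1}, for any value of $q$, at most five nodes of each height satisfy this inequality. Taking expectations and summing over $i$ and $t$, we obtain from \eqref{eq:budget} that
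\[
1-\Pr[\cG]\le5JT\Lambda^{\lambda+1}(C\alpha)^n\le5(30C\gamma)^n .
\]
The constant $C$ does not depend on $\gamma$, so the right side is less than $1$ for small $\gamma$.
\end{proof}

From now on we fix an outcome in $\cG$. The rest of the argument is deterministic.

\begin{lemma}\label{lem:clear}
For every $k\ge1$:
\begin{enumerate}
\item[(i)] if $x\in S_k$ and $[c_k,x]\subseteq D_k+98r_k\B$, then $x\in P_k$;
\item[(ii)] $E_k^+\subseteq P_{\pi(k)}\setminus Q_{<k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\pi=\pi(k)$. We prove by induction on $k$ that
\begin{equation}\label{eq:clear}
D_k+100r_k\B\subseteq P_\pi\setminus Q_{<k}.
\end{equation}
This inclusion implies (i). Since $c_k\in D_k$, it also gives $\B_{2r_k}(c_k)\subseteq P_\pi\setminus Q_{<k}$. Together with the definition of $P_k$, that proves (ii).

The left side of \eqref{eq:clear} avoids $Q_{<k}$ because $\cG$ holds. If $\pi=0$, nothing more is needed. Otherwise let $x$ be within $100r_k$ of a point $y\in D_k$. We have $y-c_\pi\in\cC(1/10)$, and \eqref{eq:child} gives $R_k\le s(y)-s_\pi\le R_\pi/8$. So $x-c_\pi\in\cC(1/10+200\alpha)$ and $\|x-c_\pi\|\le R_\pi/2$. Thus $x\in S_\pi$. Since $[c_\pi,y]\subseteq D_\pi$, we also have $[c_\pi,x]\subseteq D_\pi+100r_k\B\subseteq D_\pi+98r_\pi\B$. Item (i) for $\pi$ gives $x\in P_\pi$.
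\end{proof}

\paragraph{Excluding Stationary Points.}
We will prove the following statements by induction on $i$.
\begin{enumerate}
\item[$(\mathrm a_i)$] $G_i$ is $2\Lambda$-Lipschitz and agrees with all answers given in stages $0,\dots,i$.
\item[$(\mathrm b_i)$] $G_i=h_i+\psi^{(i)}(\cdot-c_i)$ on $\B_{20W}(c_i)$, and $G_i(x)\ge h_i-5W+\|x-p_i\|$ for all $x$.
\item[$(\mathrm c_i)$] Every $x$ with $\|x-p_i\|\ge32\Lambda$ is safe for $G_i$.
\end{enumerate}
We first describe $G_{i-1}$ on the sets where stage $i$ changes it. By Lemma~\ref{lem:tube} and the definitions,
\begin{equation}\label{eq:extent}
\B_{10W}(c_k)\cup H_k\subseteq\{s\le s_k+30r_k\},\qquad30r_k<\frac{R_k}{2b},\qquad E_k\subseteq\B_{0.6R_k}(c_k),
\end{equation}
where we set $H_0=E_0=\emptyset$.

\begin{lemma}\label{lem:floor}
For $i\ge1$, we have $G_{i-1}=\phi_{\pi(i)}$ on $E_i^+$.
\end{lemma}

\begin{proof}
Let $x\in E_i^+$ and $k<i$. Since $s(x)\ge s_i-2r_i$, inequality \eqref{eq:t1} gives $s(x)-s_k\ge0.9(s_i-s_k)$. By \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:extent}, $x\notin\B_{10W}(c_k)\cup H_k$, and $x\notin E_k$ unless $k$ is an ancestor of $i$. If $k\ge1$ is an ancestor, repeated use of Lemma~\ref{lem:clear}(ii) gives $x\in P_k$, so $U_k(x)=\phi_k(x)$. The claim now follows from \eqref{eq:min} and \eqref{eq:floors}.
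\end{proof}

\begin{lemma}\label{lem:along}
Let $i\ge1$, and assume $(\mathrm a_{i-1})$ and $(\mathrm b_{i-1})$. On $H_i^+$, the function $G_{i-1}$ rises from $p_{i-1}$ and satisfies $G_{i-1}\le h_{i-1}+25m\sigma_i$.
\end{lemma}

\begin{proof}
On $\B_{15W}(c_{i-1})$, both claims follow from $(\mathrm b_{i-1})$ and Lemma~\ref{lem:shift}. Let $X=H_i^+\setminus\B_{15W}(c_{i-1})$ and $x\in X$. Write $p=p_{i-1}$ and $\sigma=\sigma_i(x)$, and let $\cA$ consist of $i-1$ and its ancestors.

By \eqref{eq:far}, $s(x)\ge s_{i-1}$. It follows from \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:extent} that \eqref{eq:min} applies at $x$. It also follows that the only possible terms in \eqref{eq:min} are $\phi_0$, $V_{i-1}$, and $U_k$ with $k\in\cA\setminus\{0\}$. We claim that
\begin{equation}\label{eq:radial}
\dist(x,P_k)=(\|x-c_k\|-R_k/2)_+\qquad\text{if }k\in\cA\setminus\{0\}\text{ and }\|x-c_k\|\le0.6R_k .
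\end{equation}
The vectors $x-c_{i-1}$ and $c_{i-1}-c_k$ have nonnegative inner product, so $\|x-c_{i-1}\|\le\|x-c_k\|$. Hence $\sigma\le R_k$, and the point $\bar z$ of Lemma~\ref{lem:tube} is within $25r_k$ of $x$. Thus $\bar z\in\Gamma_k$ and $[c_k,x]\subseteq D_k+25r_k\B$. Since $x-c_k\in\cC(1/4)$, Lemma~\ref{lem:clear}(i) gives $[c_k,x]\cap\B_{R_k/2}(c_k)\subseteq P_k$. As $P_k\subseteq\B_{R_k/2}(c_k)$, this proves \eqref{eq:radial}.

On $X$, the function $G_{i-1}$ is therefore a selection of
\[
\phi_0,\qquad\phi_k+\Lambda(\|\cdot-c_k\|-R_k/2)_+\ \ (k\in\cA\setminus\{0\}),\qquad V_{i-1}\ \ (\text{if }i\ge2).
\]
By \eqref{eq:far}, $\angle(x-c_k,x-p)\le3/4$ on $X$ for every $k<i$. So each $\phi_k$ with $k<i$, and each function of the second kind, rises from $p$ on $X$. The same holds for $V_{i-1}$ by Lemma~\ref{lem:rise}(ii), because the convex set $K_{i-1}$ contains $p$. This proves the first claim.

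For the upper bound, let $k$ be the deepest node of $\cA$ such that $k=0$ or $\|x-c_k\|\le R_k/2$. By \eqref{eq:min}, \eqref{eq:radial} and \eqref{eq:floors},
\[
G_{i-1}(x)\le\phi_k(x)\le h_{i-1}+\sigma+4(s_{i-1}-s_k).
\]
This suffices if $k=i-1$. Otherwise let $l$ be the child of $k$ in $\cA$. Then $\|x-c_l\|>R_l/2$, while $\|c_{i-1}-c_l\|\le0.11R_l$ by \eqref{eq:t3}. So $\sigma\ge\|x-c_{i-1}\|\ge R_l/3$. By \eqref{eq:t3} again, $s_{i-1}-s_k\le2mR_l\le6m\sigma$, which gives the bound.
\end{proof}

\begin{lemma}\label{lem:induction}
The statements $(\mathrm a_i)$, $(\mathrm b_i)$ and $(\mathrm c_i)$ hold for $0\le i\le M$.
\end{lemma}

\begin{proof}
We pass through the following statement about $F_i$.
\begin{quote}
$(*_i)$ The function $F_i$ is $2\Lambda$-Lipschitz and agrees with all answers given before stage $i$. It satisfies $F_i\ge\phi_i$, with equality on $\B_{20W}(c_i)$. Every $x$ with $\|x-c_i\|\ge32\Lambda$ is safe for $F_i$.
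\end{quote}
Statement $(*_0)$ follows from Lemma~\ref{lem:rise}(i).

\emph{Shifting the tip.} Assume $(*_i)$. Lemma~\ref{lem:shift}(ii) and (iii) give $(\mathrm a_i)$ and $(\mathrm b_i)$. Let $\|x-p_i\|\ge32\Lambda$. If $\|x-c_i\|\le11W$, then $G_i$ rises from $p_i$ on $\B_1(x)$, so $x$ is safe. Otherwise $G_i=F_i$ on $\B_1(x)$, and $x$ is safe by $(*_i)$. This proves $(\mathrm c_i)$.

It remains to derive $(*_i)$ from $(\mathrm a_{i-1})$, $(\mathrm b_{i-1})$ and $(\mathrm c_{i-1})$. Write $G=G_{i-1}$, $p=p_{i-1}$ and $\pi=\pi(i)$. Note that $V_i(p)=\phi_i(p)=h_{i-1}-6W$.

\emph{Values.} By $(\mathrm b_{i-1})$, $\phi_i(x)\le h_{i-1}-6W+\|x-p\|\le G(x)$. Also $V_i,U_i\ge\phi_i$. Hence $\widetilde F_i\ge F_i\ge\phi_i$, and all three functions are equal on $K_i\supseteq\B_{20W}(c_i)$. The set $Q_{<i}$ avoids $H_i$ because $\cG$ holds, and it avoids $E_i$ by Lemma~\ref{lem:clear}(ii). So no earlier answer changes.

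\emph{Lipschitz continuity.} On the boundary of $H_i$, Lemma~\ref{lem:along} gives
\[
V_i=\phi_i+30m\sigma_i\ge h_{i-1}+(30m-6)\sigma_i\ge G .
\]
On the boundary of $E_i$, \eqref{eq:t3}, \eqref{eq:floors} and Lemma~\ref{lem:floor} give
\[
U_i=\phi_i+30mR_i\ge\phi_i+4(s_i-s_\pi)\ge\phi_\pi=G\ge\widetilde F_i .
\]
By Fact~\ref{fact}(iv), $\widetilde F_i$ and $F_i$ are $2\Lambda$-Lipschitz.

\emph{Safety after adding the tube.} Let $\|x-c_i\|\ge32\Lambda$ and $O=\B_1(x)$. If $\widetilde F_i=V_i$ on $O$, then $x$ is safe for $\widetilde F_i$, because $V_i$ rises from $c_i$. This case includes every $x$ with $\|x-p\|<32\Lambda$. Indeed, for such $x$ we have $O\subseteq\B_{33\Lambda}(p)\subseteq H_i$, and on $O$,
\[
V_i\le h_{i-1}-6W+66\Lambda^2<h_{i-1}-5W\le G .
\]
So we may assume $\|x-p\|\ge32\Lambda$. If $\widetilde F_i=G$ on $O$, then $x$ is safe by $(\mathrm c_{i-1})$.

In the remaining case $O$ meets $H_i$, so $O\subseteq H_i^+$. Moreover, $O$ contains a point where $V_i\ge G$: either a point of $H_i$ where $\widetilde F_i\ne V_i$, or a boundary point of $H_i$. Therefore $V_i\ge G-8\Lambda$ on $O$. By convexity of $V_i$ and $(\mathrm b_{i-1})$, almost every $z\in O$ satisfies
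\[
\langle\nabla V_i(z),z-p\rangle\ge V_i(z)-V_i(p)\ge\|z-p\|+W-8\Lambda\ge\|z-p\|.
\]
Thus $V_i$ rises from $p$ on $O$. So does $G$, by Lemma~\ref{lem:along}, and hence so does their selection $\widetilde F_i$. By Lemma~\ref{lem:rise}(i), $x$ is safe for $\widetilde F_i$.

\emph{Safety after adding the fan.} Again let $\|x-c_i\|\ge32\Lambda$ and $O=\B_1(x)$. If $F_i=\widetilde F_i$ on $O$, we are done. Otherwise $O$ meets $E_i\setminus K_i$, so $O\subseteq E_i^+\setminus\B_{19r_i}(c_i)$. By Lemma~\ref{lem:floor}, $F_i$ is a selection of $V_i$, $U_i$ and $\phi_\pi$ on $O$. The first two rise from $c_i$.

For $z\in O$, the vector $z-c_i$ has norm at least $19r_i$ and is within $2r_i$ of $\cC(1/4)$. By \eqref{eq:angle}, $z-c_i\in\cC(1/2)$. Hence also $z-c_\pi\in\cC(1/2)$. Since $\cos1>1/4$, the function $\phi_\pi$ rises from $c_i$ on $O$ as well. By Lemma~\ref{lem:rise}(i), $x$ is safe for $F_i$. This proves $(*_i)$.
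\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Take $G=G_M$ for an outcome in $\cG$, which exists by Lemma~\ref{lem:prob}. By $(\mathrm a_M)$, the function $G$ is $2\Lambda$-Lipschitz, and the algorithm run on $G$ makes exactly the recorded queries.

No query lies in $\B_{32\Lambda}(p_M)$. For $Q_M$ this follows from admissibility. For $Q_{<M}$ it follows from $\B_{32\Lambda}(p_M)\subseteq K_M\subseteq H_M$. By $(\mathrm c_M)$, all queries are safe.

The balls $\B_{10W}(c_i)$ with $i\ge1$ do not contain $0$, so $G(0)\le G_0(0)\le10W$. By $(\mathrm b_M)$ and \eqref{eq:floors}, $\inf G\ge-2s_M-5W$. By \eqref{eq:t3}, $s_M\le2mb^{J-1}W/\alpha=\frac{20}3b^{J-1}\Lambda^3$. Therefore
\[
G(0)-\inf G\le\tfrac{40}3b^{J-1}\Lambda^3+1500\Lambda^2\le15b^{J-1}\Lambda^3.\qedhere
\]
\end{proof}

\subsubsection{Hardness Results}

Suppose that $m,b,J,\lambda$ satisfy the conditions of Proposition~\ref{prop:core} and that $b^{J-1}\kappa^2\le\rho$. Then $15b^{J-1}\Lambda^3\le\rho\Lambda$. Lemma~\ref{lem:lift} shows that $\cT$ exceeds every integer $T$ satisfying \eqref{eq:budget}. Hence
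\begin{equation}\label{eq:master}
\cT\ge\min\Big\{m^J(\gamma\Lambda)^{d/2-1},\ \frac{(\gamma\Lambda/m)^{d-2}}{J\Lambda^{\lambda+1}}\Big\}.
\end{equation}
We treat the small-radius bound first, since its parameters are simpler.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Since $\cT\ge1$, by decreasing $\gamma_*$ we may assume that $\kappa$ exceeds any given absolute constant. Take
\[
m=2,\qquad b=\sqrt\Lambda,\qquad\lambda=2,\qquad J=\lceil\tfrac d2\log_2\kappa\rceil .
\]
The conditions of Proposition~\ref{prop:core} hold, and
\[
\ln(b^{J-1}\kappa^2)\le\frac{d\ln^2\kappa}{4\ln2}+2\ln\kappa\le d\ln^2\kappa\le\ln\rho .
\]
We have $m^J\ge\kappa^{d/2}$ and $J\le d\ln\kappa$. So the two terms in \eqref{eq:master} are at least $C^{-d}\kappa^{d-1}$ and $C^{-d}\kappa^{d-5}/\ln\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By decreasing $\gamma_\lambda$, we may assume that $\kappa$ exceeds any given constant depending on $\lambda$.

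Suppose first that $\rho\ge\kappa^2$. Take $b=\Lambda^{1/\lambda}$ and $m=\lfloor b/20\rfloor$. For large $\kappa$ we have $m\ge\max\{2,b/40\}$ and $mb\le\Lambda^{2/3}\le\gamma\Lambda$. So the conditions of Proposition~\ref{prop:core} hold. Let $J$ be the largest integer in $[1,\lambda d]$ with $b^{J-1}\kappa^2\le\rho$. Then $b^J\ge\min\{\rho/\kappa^2,\Lambda^d\}$, and hence $m^J\ge40^{-\lambda d}\min\{\rho/\kappa^2,\Lambda^d\}$. The two terms in \eqref{eq:master} are therefore at least
\[
40^{-\lambda d}\min\{\rho/\kappa^2,\Lambda^d\}\,(\gamma\Lambda)^{d/2-1}
\qquad\text{and}\qquad
\frac{\gamma^{d-2}}{\lambda d}\,\Lambda^{(1-1/\lambda)(d-2)-\lambda-1}.
\]
The last exponent is at least $d-d/\lambda-\lambda-3$. Substituting $\Lambda=\kappa/60$ gives the theorem in this case.

If $3\le\rho<\kappa^2$, it suffices to show $\cT>N=\lceil(\gamma\Lambda)^{n/2}\rceil$. This is the single-direction argument of \cite{Kor26,DY26}, which we include for completeness. Answer $N$ value queries by $0$, and let $Q$ consist of these queries and the origin. The differences of distinct points of $Q$ span at most $N^2$ lines through the origin. By Lemma~\ref{lem:mu}, some nonzero $v\in\B$ is at distance more than $1/\Lambda$ from all these lines. For $w=v/\|v\|$ we get $\|q-q'\|\le\Lambda\dist(q-q',\R w)$ for all $q,q'\in Q$. So the function
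\[
G(x)=\max\Big\{-3\Lambda,\ \max_{q\in Q}\big[\langle w,x-q\rangle-\Lambda\dist(x-q,\R w)\big]\Big\}
\]
vanishes on $Q$. It is $2\Lambda$-Lipschitz, and $G(0)-\inf G\le3\Lambda\le\rho\Lambda$. On each ball $\B_1(q)$ with $q\in Q$ we have $G>-3\Lambda$, so $\langle\nabla G,w\rangle=1$ almost everywhere there. All queries are thus safe, and Lemma~\ref{lem:lift} gives $\cT>N$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

The deterministic cost of Goldstein stationarity is not captured by the cost of a single descent step. Up to the factors quantified above, it starts at $\kappa^{d/2}$, grows linearly in $1/\delta$, and levels off at $\kappa^d$, the cost of a multiscale grid search.

Three gaps remain. Our exponents differ from the upper bounds by $4$ in the linear regime and by $5$ for very small $\delta$. For polynomially small $\delta$ near or beyond the transition $\rho\approx\kappa^{d/2}$, the difference is $O(\sqrt d)$; it comes from balancing the branching number $m$ against the covering bound of Lemma~\ref{lem:net}. Finally, we have not optimized the factors of the form $2^{O(d)}$.

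\end{document}
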